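# Plug-and-Play Volume Regulation of Standalone Storage Tanks in District Heating: a Time-Invariant Obstruction and a Periodic Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized scheme of Machado, Cucuzzella, Pronk and Scherpen regulates flows and storage volumes without any network data, provided that each tank is attached to a producer. We determine what happens when standalone tanks are admitted in the same model, which has quadratic friction and an unconstrained pump in every loop. No continuously differentiable, time-invariant local design, of any order, makes the setpoint a globally asymptotically and locally exponentially stable equilibrium on all networks. In contrast, a linear controller with one state per pump does so if its gains oscillate with a common clock. Its energy overshoot is bounded independently of the network. On an explicit network with $n$ tanks its local convergence rate is of order $1/n$, and no continuously differentiable periodic design with these guarantees has a better order.

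## I. Introduction

Storage tanks let a district heating (DH) system produce heat at one time and deliver it at another. A *standalone* tank has no producer of its own and is charged through the distribution network. Its pump must therefore accelerate water that other pumps are also driving.

Decentralized proportional-integral (PI) control of hydraulic networks was studied in [5]. In [1] it is combined with adaptive backstepping to regulate flows and volumes, with arbitrary positive gains, in multi-producer systems. Standalone tanks are excluded there by assumption (c), whose removal is left open [1, Remark 5]. They are also excluded in [2] and [3]. The plug-and-play framework of [4] addresses pressures and flows.

Regulating a standalone tank resembles positioning an unknown mass against an unknown force. A non-passive linear controller can be destabilized by a passive environment [6], and high-order consensus loses stability as networks grow [7]. The exact PID gain regions of [8] presuppose a lower bound on the input gain, that is, an upper bound on the inertia. Adaptive low-gain integrators [9] handle unknown stable plants by reducing their gain during the transient. Periodic feedback is known to remove decentralized fixed modes [10], to enlarge gain margins [11], and to replace adaptation on compact families of linear plants [12]. The family considered here is nonlinear, and its dimension, inertia and friction are all unbounded.

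In this letter we prove three results.

1. Assumption (c) cannot be removed by any $C^1$ time-invariant local design that retains a globally asymptotically and locally exponentially stable equilibrium (Theorem 1). The mechanism is the low-frequency instability familiar from [6], [7].
2. It can be removed by a PI controller with synchronized periodic gains and a volume feedback term (Theorem 2). This is the main construction. The idea of probing and demodulating is borrowed from extremum seeking [13].
3. On the networks used in Theorem 1, this controller has the best order of local convergence rate among $C^1$ periodic designs with the same guarantees (Theorem 3).

**Notation:** $|\cdot|$ and $\|\cdot\|$ are the Euclidean and induced norms, and $\nabla f$ is the Jacobian of $f$.

## II. Background and problem formulation

### A. System model

We use the model of [1], [2]. A tank is always full, so a standalone tank with its pipe and pump is a two-terminal branch between the supply and return layers. We take it as a chord, like a consumer. Let $q$ collect all chord flows other than those of the producers, and let $\mathcal S$ index the standalone tanks. Kirchhoff's laws give

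$$
J\dot q=-f(q)+u,\qquad \dot V_i=q_i\quad(i\in\mathcal S),\qquad f(q)=\sum_j F_j\,f_j(F_j^\top q).\tag{1}
$$

Here $u$ contains the pump pressures and $V_i$ is the hot volume of tank $i$. The vector $F_j$ is the column of the fundamental loop matrix for edge $j$, and $J=J^\top>0$.

**Assumption 1.** For each edge, $f_j(a)=\theta_j|a|a+\ell_ja$ with unknown $\theta_j,\ell_j\ge0$.

The model of [1] has $\ell_j=0$, and our negative results use only that case. As in the analysis of [1], pump limits and tank capacities are not imposed. Each producer loop closes through its own tank and does not affect (1). We return to the producers in Corollary 1.

### B. Problem formulation

Setpoints $q^\star,V^\star$ are given, with $q_i^\star=0$ for $i\in\mathcal S$. A *local design* assigns to each pump a finite-dimensional controller

$$
\dot x_i=\alpha_i(t,q_i,V_i,x_i),\qquad u_i=\beta_i(t,q_i,V_i,x_i),\tag{2}
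$$

where $V_i$ is absent if $i\notin\mathcal S$. The assignment may depend on the type of device, its setpoint, and the inertias of the edges in its own loop, but on nothing else. The maps in (2), and their first derivatives in $(q_i,V_i,x_i)$, are continuous.

The design is *time-invariant* if (2) does not depend on $t$, and *periodic* if all its controllers have one period $\tau$.

**Definition 1.** A design is *plug-and-play* if, for every network and setpoint, the closed loop has a globally asymptotically and locally exponentially stable solution with $q\equiv q^\star$ and $V\equiv V^\star$. This solution must be constant for a time-invariant design and $\tau$-periodic for a periodic one.

On networks with $\mathcal S=\emptyset$, the PI controller of [1, Proposition 1] has these properties. Exponential stability follows by applying the proof given there to the linearization.

## III. An obstruction to time-invariant control

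For $\theta\in(0,2)$, define a network $\Gamma_n(\theta)$ as follows. One producer's tank feeds the network through a valve with coefficient $\theta/n^2$ and, as in [2], no inertia. Behind the valve are $n$ consumers, each with friction coefficient $2-\theta$ and setpoint $1$, and one branch pipe leading to $n$ standalone tanks with equal setpoints. The consumers, the tank pipes and the branch pipe have unit inertia. The remaining friction coefficients are $1$. Each shared element stands for a supply–return pair.

A local design gives all consumers one controller and all tanks another, independently of $n$ and $\theta$. Hence the subspace on which all consumers agree and all tanks agree is invariant. On it, the consumer flow $q_{\rm c}$ and the tank flow $q_{\rm s}$ obey

$$
\begin{aligned}
\dot q_{\rm c}&=-(2-\theta)|q_{\rm c}|q_{\rm c}-\theta|q_{\rm c}+q_{\rm s}|(q_{\rm c}+q_{\rm s})+u_{\rm c},\\
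(n+1)\dot q_{\rm s}&=-(n^2+1)|q_{\rm s}|q_{\rm s}-\theta|q_{\rm c}+q_{\rm s}|(q_{\rm c}+q_{\rm s})+u_{\rm s},\\
\dot V&=q_{\rm s}.
\end{aligned}\tag{3}
$$

Let $X$ collect $q_{\rm c},q_{\rm s},V$ and the two controller states. A solution for $n=1$ with $q_{\rm s}\equiv0$ is a solution for every $n$. We call it the *replicated* solution. Since $|q_{\rm s}|q_{\rm s}$ has zero derivative at $0$, the linearization along it depends on $n$ only through the inertia $n+1$.

**Proposition 1.** Let a time-invariant design have an equilibrium $\bar X$ on $\Gamma_1(1)$ that meets the setpoints. Suppose that, in the linearization at $\bar X$, the response of $V$ to a step in $\theta$ tends to zero. Then the replicated equilibrium on $\Gamma_n(1)$ is unstable for all large $n$.

*Proof.* Let $e_{\rm s}$ and $e_V$ be the coordinate vectors of $q_{\rm s}$ and $V$, and let $b=e_{\rm s}/2$. At $\bar X$ the first equation of (3) has zero derivative in $\theta$. The linearization for $n=1$ is therefore

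$$
\delta\dot X=A\,\delta X-b\,\delta\theta .
$$

Put $G(s)=e_V^\top(sI-A)^{-1}b$. From $\dot V=q_{\rm s}$ we get $sG(s)=e_{\rm s}^\top(sI-A)^{-1}b$. Thus $s^2G(s)\to1/2$ as $s\to\infty$, and $G\not\equiv0$. By hypothesis $G(s)/s$ has no pole at zero, so

$$
G(s)=\kappa s^r(1+O(s)),\qquad \kappa\ne0,\quad r\ge1 .
$$

For general $n$ and $\theta=1$, the linearization is

$$
\delta\dot X=A\,\delta X-(n-1)\,b\,e_{\rm s}^\top\delta\dot X .
$$

If $s$ is not an eigenvalue of $A$, this equation has the nonzero solution $e^{st}(sI-A)^{-1}b$ whenever

$$
1+(n-1)s^2G(s)=0.\tag{4}
$$

Substitute $s=(n-1)^{-1/(r+2)}\zeta$. As $n\to\infty$, the left side of (4) tends locally uniformly to $1+\kappa\zeta^{r+2}$. This polynomial has at least three roots, equally spaced on a circle about the origin, so one has positive real part. By Hurwitz's theorem, for large $n$ equation (4) has a root $s_n$ with $\operatorname{Re}s_n>0$ and $s_n\to0$. Eventually $s_n$ is not an eigenvalue of $A$. Lyapunov's indirect method then gives instability. ∎

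**Theorem 1.** No time-invariant local design is plug-and-play.

*Proof.* Suppose one is, and let $\bar X$ be its equilibrium on $\Gamma_1(1)$. Differentiating the exponential estimate with respect to the initial state shows that $A$ is Hurwitz. The implicit function theorem gives a $C^1$ branch of equilibria $\bar X(\theta)$ near $\theta=1$.

Global attractivity makes each of these equilibria unique, so its volume is $V^\star$. The linearized step response converges to $\bar X'(1)$, whose volume component is therefore zero. By Proposition 1, $\Gamma_n(1)$ has an unstable equilibrium for large $n$. This contradicts global asymptotic stability. ∎

**Remark 1.** Proposition 1 does not require $\bar X$ to be isolated, so it also applies to adaptive laws with a continuum of equilibria. The same calculation applies to one consumer and one tank with a branch pipe of inertia $n$. If that inertia is unknown, even a centralized time-invariant $C^1$ controller fails.

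**Remark 2.** Theorem 1 does not exclude nonsmooth laws, slower than exponential convergence, or controller states that never settle. Its proof uses the vanishing slope of the quadratic friction law at zero flow.

## IV. Periodic volume regulation controller

Fix $\tau>0$ and put $\omega=2\pi/\tau$. Choose diagonal gain matrices with $M>0$ and $N\ge\tau M$. Write $\tilde q=q-q^\star$. Let $\tilde V_i=V_i-V_i^\star$ for $i\in\mathcal S$, and $\tilde V_i=0$ otherwise. The controller is

$$
\begin{aligned}
\dot x&=-(1-\varepsilon\cos\omega t-\varepsilon^2\sin\omega t)\,M\tilde q,\\
u&=-N\tilde q+x-(1+\varepsilon\cos\omega t)\,M\tilde V .
\end{aligned}\tag{5}
$$

It is decentralized and uses no inertia or friction data.

Informally, a volume error produces a pressure oscillation, and the integrator demodulates the resulting flow. This supplies integral action on the volume, which weakens by itself as the inertia grows. The oscillation disappears at the setpoint. We need estimates that hold for all networks at one frequency, so the proof uses exact identities over a period in place of averaging.

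The closed loop has the equilibrium $(q,x,V)=(q^\star,f(q^\star),V^\star)$. With $\tilde x=x-f(q^\star)$, define

$$
E=\tfrac12\big(\tilde q^\top J\tilde q+\tilde x^\top M^{-1}\tilde x+\tilde V^\top M\tilde V\big).
$$

Its first two terms form the storage function of [1, Proposition 1]. We first record three properties of the scaled damping

$$
h(y)=(\tau M)^{-1}Ny+M^{-1/2}\big[f(q^\star+\tau^{-1}M^{-1/2}y)-f(q^\star)\big].
$$

**Proposition 2.** For all $y$ and $z$:

1. $y^\top h(y)\ge|y|^2$.
2. $|z^\top h(y)|\le5\,[y^\top h(y)+z^\top h(z)]$.
3. $|h(y)|^2\le\rho\,y^\top h(y)$ if $\|\nabla h\|\le\rho$ on the segment $[0,y]$.

*Proof.* The map $h$ is a nonnegative combination of terms $a\,g(a^\top y)$, where $g(\eta)=\eta$ or $g(\eta)=|d+\eta|(d+\eta)-|d|d$. Each $g$ is increasing and vanishes at zero. Together with $N\ge\tau M$, this gives the first claim.

Next we show that $|g(-\eta)|\le5|g(\eta)|$ for all real $\eta$. In the quadratic case we may assume $d\ge0$ by symmetry. For $\eta>0$,

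$$
g(\eta)=\eta^2+2d\eta,\qquad
|g(-\eta)|=\begin{cases}2d\eta-\eta^2,&\eta\le d,\\ \eta^2-2d\eta+2d^2,&\eta\ge d.\end{cases}
$$

In both cases $|g(-\eta)|\le g(\eta)\le5|g(-\eta)|$. For $\eta\ge d$ the last inequality reads $(2\eta-3d)^2+d^2\ge0$.

Consequently, $|\zeta g(\eta)|\le\eta g(\eta)$ if $|\zeta|\le|\eta|$, and $|\zeta g(\eta)|\le5\zeta g(\zeta)$ otherwise. Summing over the terms proves the second claim.

Finally, $h(y)=Ry$, where $R=\int_0^1\nabla h(\sigma y)\,d\sigma$ is symmetric and $0\le R\le\rho I$. Hence $R^2\le\rho R$, which proves the third. ∎

**Theorem 2.** There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. For every system (1) satisfying Assumption 1, every solution of (1), (5) exists for all $t\ge t_0$ and satisfies

$$
E(t)\le16E(t_0),\qquad E(t)\le C\exp\Big(-\frac{c\,\varepsilon^3(t-t_0)}{\tau\Lambda}\Big)E(t_0),\tag{6}
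$$

where

$$
\Lambda=\frac{\|M^{-1/2}JM^{-1/2}\|}{\tau^2}+\max_{\tilde q^\top J\tilde q\le32E(t_0)}\frac{\|M^{-1/2}(N+\nabla f(q))M^{-1/2}\|}{\tau}.
$$

In particular, (5) is plug-and-play.

*Proof.* The constants $c$, $C$ and those in $O(\cdot)$ are absolute, and may change from line to line. We take $\varepsilon_0\le1$ and decrease it finitely many times.

*Step 1: energy balance.* Measure time in units of $\tau$, and set

$$
y=\tau M^{1/2}\tilde q,\quad v=M^{1/2}\tilde V,\quad e=M^{-1/2}\tilde x-v,\quad \hat J=\tau^{-2}M^{-1/2}JM^{-1/2}.
$$

Let $\phi=\cos2\pi t$ and $\chi=\sin2\pi t$, and let $S$ be the coordinate projection onto $\mathcal S$. The closed loop becomes

$$
\hat J\dot y=e-\varepsilon\phi v-h(y),\qquad \dot v=Sy,\qquad \dot e+\dot v=-(1-\varepsilon\phi-\varepsilon^2\chi)y.\tag{7}
$$

Since $2E=y^\top\hat Jy+|e+v|^2+|v|^2$ and $Sv=v$,

$$
\dot E=-y^\top h(y)+\varepsilon(\phi+\varepsilon\chi)\,e^\top y+\varepsilon^2\chi\,v^\top y.\tag{8}
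$$

Proposition 2 and Young's inequality give $\dot E\le-\frac12y^\top h(y)+C\varepsilon^2E$. Solutions are therefore forward complete.

For integers $k\ge t_0$, write $E_k,e_k,v_k$ for the values at time $k$, and put

$$
D_k=\int_k^{k+1}y^\top h(y)\,dt,\qquad \hat D_k=D_k+D_{k+1}.
$$

Once $C\varepsilon^2\le1/2$, the differential inequality yields

$$
E(t')\le2E(t)\quad(0\le t'-t\le1),\qquad D_k\le4E_k.\tag{9}
$$

*Step 2: three momentum identities.* Let $w=\phi+(\varepsilon-2)\chi$, and define

$$
m_k=\int_k^{k+1}y\,dt,\qquad a_k=\int_k^{k+1}wy\,dt,\qquad p_k=\int_k^{k+1}\chi y\,dt .
$$

The symbol $r_k$ denotes any vector of the form

$$
r_k=\int_k^{k+2}\big[P(t)y+\sigma(t)h(y)\big]dt,
$$

where $P$ is a matrix, $\sigma$ is a scalar, and $\|P\|,|\sigma|\le C$. It may differ between occurrences. Writing scalar products as double integrals and using the first two claims of Proposition 2, we obtain

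$$
|z^\top r_k|\le C\hat D_k\qquad\text{for }z\in\{m_{k+1},a_k,p_k\}.\tag{10}
$$

By (7), $e(t)-e_k$ and $v(t)-v_k$ have the form $r_k$ for $t\in[k,k+2]$. Let $\Phi$ be Lipschitz on this interval, vanish at its ends, and satisfy $|\Phi|\le C$. Multiplying the first equation of (7) by $\Phi$ and integrating by parts gives

$$
-\hat J\int\dot\Phi\,y=e_k\int\Phi-\varepsilon v_k\int\Phi\phi+r_k .
$$

We make three choices.

- Take $\Phi=1-|t-k-1|$. Then $\int\Phi=1$ and $\int\Phi\phi=0$.
- Let $W(t)=\int_0^tw$, which is periodic and vanishes at the integers. Take $\Phi=W$ on $[k,k+1]$ and $\Phi=-W$ on $[k+1,k+2]$. Both integrals vanish.
- Take $\Phi=1-\phi$ on $[k,k+1]$ and $\Phi=0$ afterwards. Then $\int\Phi=1$ and $\int\Phi\phi=-1/2$.

They give, respectively,

$$
\hat J(m_{k+1}-m_k)=e_k+r_k,\tag{11}
$$

$$
\hat J(a_{k+1}-a_k)=r_k,\tag{12}
$$

$$
\varepsilon v_k=-4\pi\hat Jp_k-2e_k+r_k.\tag{13}
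$$

*Step 3: a bound independent of the network.* Integrate (8) over $[k,k+1]$. Replacing $e,v$ by $e_k,v_k$ costs at most $C\varepsilon(\int_k^{k+1}|y|)^2\le C\varepsilon D_k$. Hence

$$
E_{k+1}-E_k=-D_k+\varepsilon e_k^\top(a_k+2p_k)+\varepsilon^2v_k^\top p_k+O(\varepsilon D_k).
$$

Substituting (13) and using (10),

$$
E_{k+1}-E_k=-D_k-4\pi\varepsilon\,p_k^\top\hat Jp_k+\varepsilon\,e_k^\top a_k+O(\varepsilon\hat D_k).\tag{14}
$$

The indefinite term telescopes, up to an error that the dissipation controls. Indeed, the symmetry of $\hat J$ and (10)–(12) give

$$
\begin{aligned}
m_{k+1}^\top\hat Ja_{k+1}-m_k^\top\hat Ja_k
&=a_k^\top\hat J(m_{k+1}-m_k)+m_{k+1}^\top\hat J(a_{k+1}-a_k)\\
&=e_k^\top a_k+O(\hat D_k).
\end{aligned}\tag{15}
$$

Define

$$
L_k=E_k-\varepsilon\,m_k^\top\hat Ja_k-\tfrac1{16}D_k,\qquad Q_k=\hat D_k+p_k^\top\hat Jp_k .
$$

By (9), both $|\hat J^{1/2}m_k|$ and $|\hat J^{1/2}a_k|$ are at most $C\sqrt{E_k}$, and $D_k/16\le E_k/4$. For small $\varepsilon_0$ we thus have $E_k/2\le L_k\le2E_k$. Moreover, (14) and (15) imply

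$$
L_{k+1}-L_k\le-\big(\tfrac1{16}-C\varepsilon\big)\hat D_k-4\pi\varepsilon\,p_k^\top\hat Jp_k\le-\varepsilon Q_k.\tag{16}
$$

Therefore $E_k\le4E_{\lceil t_0\rceil}$. Applying (9) at both ends gives $E(t)\le16E(t_0)$.

*Step 4: decay.* The solution stays in the convex set over which $\Lambda$ is defined. Hence the third claim of Proposition 2 holds along it with $\rho=\Lambda$. Also $\Lambda\ge\max\{1,\|\hat J\|\}$. It follows that $|r_k|^2\le C\Lambda\hat D_k$.

Put $H_k=e_k^\top\hat Jm_k$, so that $|H_k|\le C\sqrt\Lambda\,E_k$. By (11),

$$
\begin{aligned}
H_{k+1}-H_k&=|e_k|^2+e_k^\top r_k+(e_{k+1}-e_k)^\top\hat Jm_{k+1}\\
&\ge\tfrac12|e_k|^2-C\Lambda\hat D_k.
\end{aligned}\tag{17}
$$

By (13), $\varepsilon^2|v_k|^2\le C(|e_k|^2+\Lambda Q_k)$. Together with (9), this gives

$$
E_{k+1}\le2\int_k^{k+1}E\,dt\le C\big(\Lambda D_k+|e_k|^2+|v_k|^2\big)\le\frac{C}{\varepsilon^2}\big(|e_k|^2+\Lambda Q_k\big).\tag{18}
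$$

Let $K_k=L_k-\eta\varepsilon H_k/\Lambda$, with $\eta\in(0,1]$ a sufficiently small absolute constant. Then $E_k/4\le K_k\le4E_k$, and (16)–(18) yield

$$
K_{k+1}-K_k\le-\frac{\eta\varepsilon}{2\Lambda}\big(|e_k|^2+\Lambda Q_k\big)\le-\frac{c\,\varepsilon^3}{\Lambda}K_{k+1}.
$$

Iterating, using (9) between integers, and restoring the time unit proves (6). Since $\Lambda$ is bounded on bounded sets of initial states, the equilibrium is globally asymptotically and locally exponentially stable. ∎

**Remark 3.** A constant disturbance added to $u$ only shifts the equilibrium value of $x$. Taking $f=0$, one first-order linear periodic controller, fed with position and velocity, thus regulates $m\ddot V=u+d$ exponentially for every mass $m>0$ and every constant $d$.

The rate in (6) decreases with the inertia. The next result shows that this loss is unavoidable. A *local rate* is a number $\gamma>0$ such that small deviations of the closed-loop state from the regulated solution are bounded by a constant times $e^{-\gamma(t-t_0)}$ times their initial size.

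**Theorem 3.** For every periodic plug-and-play design there is a constant $C'$ such that, for all large $n$, every local rate on $\Gamma_n(1)$ is at most $C'/n$. The design (5), with $\tau=1$, $M=N=I$ and $\varepsilon=\varepsilon_0$, has a local rate of at least $c'/n$ for an absolute constant $c'>0$.

*Proof.* Replicate the regulated periodic solution of $\Gamma_1(1)$. By global attractivity, the result is the regulated solution of $\Gamma_n(1)$. By (3), its variational equation on the invariant subspace is

$$
\delta\dot X=\big(A_0(t)+\mu A_1(t)\big)\delta X,\qquad \mu=\frac1{n+1}.
$$

The matrices $A_0,A_1$ do not depend on $n$, and the $q_{\rm s}$-row of $A_0$ is zero. The monodromy matrix $\Pi(\mu)$ is therefore analytic in $\mu$, and $e_{\rm s}^\top\Pi(0)=e_{\rm s}^\top$.

Let $l\ge1$ be the algebraic multiplicity of the eigenvalue $1$ of $\Pi(0)$. For small $\mu$, exactly $l$ eigenvalues of $\Pi(\mu)$ lie inside a fixed small circle about $1$. Their sum is

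$$
\frac1{2\pi i}\oint z\operatorname{tr}\big(zI-\Pi(\mu)\big)^{-1}dz ,
$$

which is analytic in $\mu$ and hence equals $l+O(\mu)$. One of these eigenvalues thus has modulus at least $1-O(\mu)$, with a constant depending only on the design.

If $\gamma$ is a local rate, differentiation with respect to the initial state shows that the spectral radius of $\Pi(\mu)$ is at most $e^{-\gamma\tau}$. Hence $\gamma=O(1/n)$.

For the second claim, $\Gamma_n(1)$ has $\|J\|=n+1$ and $\|\nabla f(q^\star)\|\le6$, since the consumers contribute at most $2$ and the valve $4$. Thus $\Lambda\le n+9$ near the equilibrium, and (6) applies. ∎

Finally, a standard cascade argument restores the producers. Their dynamics are

$$
J_{\rm pr}\dot q_{\rm pr}=-W(q_{\rm pr})\theta_{\rm pr}+u_{\rm pr},\qquad \dot V_{\rm sh}=q_{\rm pr}-Bq,
$$

where $W(q_{\rm pr})=\operatorname{diag}(|q_{{\rm pr},i}|q_{{\rm pr},i})$ and $Bq$ collects the outflows of their tanks.

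**Corollary 1.** Let the producers use the adaptive controller of [1, Proposition 2], and let the other pumps use (5) with $0<\varepsilon\le\varepsilon_0$. If $(Bq^\star)_i\ne0$ for all $i$, the whole system has a globally asymptotically stable equilibrium that meets all setpoints.

*Proof.* Let $x_{\rm a},x_{\rm b}$ be the states of that controller and $N_{\rm pr},N_{\rm sh},M_{\rm a},M_{\rm b}$ its positive diagonal gains. Put $\nu=V_{\rm sh}-V_{\rm sh}^\star$, $\tilde x_{\rm a}=x_{\rm a}-Bq^\star$, $\tilde x_{\rm b}=x_{\rm b}-\theta_{\rm pr}$ and $z=q_{\rm pr}-x_{\rm a}+N_{\rm sh}\nu$. As computed in the proof of [1, Theorem 1],

$$
\begin{aligned}
J_{\rm pr}\dot z&=-N_{\rm pr}z-\nu+W(q_{\rm pr})\tilde x_{\rm b},&\dot x_{\rm b}&=-M_{\rm b}W(q_{\rm pr})z,\\
\dot\nu&=z-N_{\rm sh}\nu+\tilde x_{\rm a}-B\tilde q,&\dot x_{\rm a}&=-M_{\rm a}\nu .
\end{aligned}
$$

The function $U=\frac12(z^\top J_{\rm pr}z+|\nu|^2+\tilde x_{\rm a}^\top M_{\rm a}^{-1}\tilde x_{\rm a}+\tilde x_{\rm b}^\top M_{\rm b}^{-1}\tilde x_{\rm b})$ satisfies

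$$
\dot U\le-z^\top N_{\rm pr}z-\tfrac12\nu^\top N_{\rm sh}\nu+\tfrac12|N_{\rm sh}^{-1/2}B\tilde q|^2 .
$$

By (6), $\int_{t_0}^\infty|\tilde q|^2$ is finite and tends to zero with $E(t_0)$. This proves stability, boundedness, and $z,\nu\in L^2$.

All states have bounded derivatives, so $z,\nu\to0$ and $\dot z,\dot\nu$ are uniformly continuous. Barbalat's lemma gives $\dot z,\dot\nu\to0$. Hence $\tilde x_{\rm a}\to0$, $q_{\rm pr}\to Bq^\star$ and $W(q_{\rm pr})\tilde x_{\rm b}\to0$. Since $W(Bq^\star)$ is invertible, $\tilde x_{\rm b}\to0$. ∎

**Remark 4.** When $\mathcal S=\emptyset$, the PI controller of [1] also gives the required bound on $\int|\tilde q|^2$. The local stability in [1, Theorem 1] is therefore global.

## V. Conclusions

Excluding standalone tanks is essential for smooth time-invariant plug-and-play regulation in the sense of Definition 1. A small synchronized modulation of the gains removes this restriction, with an energy overshoot independent of the network and with the optimal order of convergence rate on $\Gamma_n(1)$. We have not optimized the constants, and we make no claim about practical tuning. We leave open whether the common clock can be dispensed with, and whether the consumers can keep unmodulated PI controllers.
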